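\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Tr{\mathrm{Tr}}
\def\KL{\mathrm{KL}}
\def\cI{\mathcal I}
\def\cM{\mathcal M}
\def\cR{\mathcal R}
\def\cF{\mathcal F}
\def\sh{\mathsf h}
\def\one{\mathbf 1}
\def\eps{\varepsilon}

\title{Optimal spike detection and denoising\\ under an unknown variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe a real rank-one matrix, symmetric or rectangular, in Gaussian noise. The variance profile is unknown, and is arbitrary between two known positive bounds. We determine the detection threshold for a spike vector with random signs, and the optimal mean square error for a Gaussian spike vector. Both are those of a model with a known profile, in which the inverse variance is replaced by the Fisher information of the local distribution of the noise. This distribution is defined through the limit of the profiles in the sense of dense graphs. A single polynomial time procedure, which uses neither the profile nor the size of the spike, attains both bounds along every convergent sequence of profiles. Among random profiles of size $N$ with a prescribed limit, those on which a given estimator has a noticeably smaller error have probability at most $e^{-cN^2}$. This converse rests on a universality theorem for the mutual information, valid for signals of any rank and for dependent variances whose law is within relative entropy $o(N^2)$ of a product measure.
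\end{abstract}

\noindent\emph{Keywords:} Variance profile, Outlier detection, Low-rank denoising, Dyson equation, Fisher information, Graph limits, Adaptive estimation.

\tableofcontents

\section{Introduction}

We describe the model and two questions about it, and then state the answers.

\subsection{Aim of the article}

\subsubsection{A spike in heteroscedastic noise}

Fix $0<\gamma_-\le\gamma_+<\infty$. A \emph{profile} of size $N$ is a symmetric matrix $\Gamma_N=(\gamma_{ij})$ with entries in $[\gamma_-,\gamma_+]$. We observe the off-diagonal entries of the symmetric matrix
\begin{equation}\label{model}
H=Z+X,\qquad Z=\frac\theta N\,uu^T,\qquad X_{ij}=\frac{\gamma_{ij}\,g_{ij}}{\sqrt N},
\end{equation}
where $\theta\ge0$ and the $g_{ij}$, $i<j$, are independent real standard Gaussian variables. The vector $u$ is independent of the noise. Its moduli $|u_1|,\dots,|u_N|$ are i.i.d., with a fixed sub-Gaussian law of second moment one, and its signs are arbitrary. For instance $u$ may be a standard Gaussian vector, or any deterministic vector in $\{\pm1\}^N$.

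Bigot and Male \cite{BM} locate the outliers of such matrices by means of a fixed point equation built from the profile. Their motivation is the denoising of data with heteroscedastic noise. In that application the profile is seldom available, and it has as many parameters as there are observations. This leaves two questions. When $\Gamma_N$ is unknown and has no prescribed structure, what is the smallest spike that can be detected? And what is the smallest error with which $Z$ can be estimated?

\subsubsection{The local distribution of the noise}

We identify an $N\times N$ matrix with a step kernel on $[0,1]^2$. For matrices $E_N$ and a kernel $K$, we write $E_N\to K$ for convergence in operator norm on $L^2[0,1]$. For uniformly bounded kernels this is convergence in cut norm.

Let $\cM$ be the set of probability measures on $[\gamma_-,\gamma_+]$, with the weak topology. For a symmetric measurable map $W:[0,1]^2\to\cM$, let $Wf$ be the kernel $\int f(\gamma)\,W(x,y)(d\gamma)$. We write $\Gamma_N\to W$ if, after a relabelling of the indices that may depend on $N$,
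\[
\big(f(\gamma_{ij})\big)_{i,j}\to Wf\qquad\text{for every continuous }f .
\]
Every sequence of profiles has a convergent subsequence, by the regularity lemma \cite{LS}. Convergence is therefore not a structural assumption.

For $\mu\in\cM$, let $p_\mu$ be the density of $\gamma g$, where $\gamma\sim\mu$ and $g$ is an independent standard Gaussian variable. The score and the Fisher information of $p_\mu$ are
\begin{equation}\label{score}
\psi_\mu(x)=-\frac{p_\mu'(x)}{p_\mu(x)}=\E\Big[\frac g\gamma\,\Big|\,\gamma g=x\Big],\qquad \cI(\mu)=\E\,\psi_\mu(\gamma g)^2 .
\end{equation}
The Cram\'er--Rao and Jensen inequalities give
\begin{equation}\label{CR}
\Big(\int\gamma^2d\mu\Big)^{-1}\le\cI(\mu)\le\int\gamma^{-2}d\mu ,
\end{equation}
and both are strict unless $\mu$ is a Dirac mass. We call $\cI_W(x,y)=\cI(W(x,y))$ the \emph{Fisher kernel} of $W$.

For a bounded symmetric kernel $K\ge0$, let $q_K:[0,1]\to[0,1]$ be the largest solution of
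\begin{equation}\label{fixed}
q=\frac{Kq}{1+Kq},\qquad\text{and set}\qquad Q(K)=\int_0^1q_K .
\end{equation}
The two quantities that answer our questions are
\[
\theta_*=\|\cI_W\|^{-1/2},\qquad Q=Q(\theta^2\cI_W).
\]
By Lemma \ref{L:fixed}, $Q>0$ if and only if $\theta>\theta_*$.

\subsection{Main statements}

\paragraph{One procedure for all profiles.}
Below, $o(1)$ denotes a quantity that tends to zero in probability. Diagonalizing a matrix counts as a polynomial time operation.

\begin{Th}\label{T:upper}
There is a randomized polynomial time procedure, depending only on $\gamma_\pm$, which computes from $H$ a number $\hat c$ and a unit vector $\hat v$ with the following properties. Put $\hat c_+=\max(\hat c,0)$ and $\hat Z=\hat c_+\hat v\hat v^T$.
\begin{enumerate}
\item[(i)] If $\theta=0$, then $\P(\hat c>0)\le2N^{-3}$ for all large $N$ and every profile.
\item[(ii)] If $\theta>0$ is fixed and $\Gamma_N\to W$, then $\hat c_+\ge\theta Q-o(1)$, $\langle\hat v,u\rangle^2/N\ge Q-o(1)$, and
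\[
\limsup_{N\to\infty}\E\|\hat Z-Z\|_F^2\le\theta^2(1-Q^2).
\]
\end{enumerate}
In particular, the test $\{\hat c>0\}$ detects every spike $\theta>\theta_*$.
\end{Th}

\paragraph{Optimality.}
Let $W_N(i,j)\in\cM$ be the average of $W$ over the cell $(i,j)$ of the regular $N\times N$ grid. Let $\pi^W_N$ be the law of the profile with independent entries $\gamma_{ij}\sim W_N(i,j)$, $i<j$. Profiles drawn from $\pi_N^W$ converge to $W$ almost surely, by \eqref{LD} below.

\begin{Th}\label{T:lower}
Fix $W$ and $\theta>0$.
\begin{enumerate}
\item[(i)] Let $u$ be a standard Gaussian vector. For every $\eps>0$ there is $c>0$ such that, for all large $N$ and every estimator $\tilde Z$, which may depend on $W$ and $\theta$,
\[
\pi_N^W\Big\{\Gamma:\ \E_\Gamma\|\tilde Z-Z\|_F^2\le\theta^2(1-Q^2)-\eps\Big\}\le e^{-cN^2}.
\]
\item[(ii)] Let $u$ be uniform on $\{\pm1\}^N$, let $\Gamma_N\sim\pi^W_N$, and let $\theta<\theta_*$. Then the law of $H$ is contiguous to its law at $\theta=0$. Hence no test has both error probabilities tending to zero.
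\end{enumerate}
\end{Th}

For a Gaussian $u$, the minimax error over the sequences $\Gamma_N\to W$ is therefore $\theta^2(1-Q^2)$, and it is attained without knowing $W$. By a union bound, (i) also applies to an estimator that receives $o(N^2)$ bits of advice about the profile.

\paragraph{The price of not knowing the profile.}
Write $W\gamma^{-2}$ for $Wf$ with $f(\gamma)=\gamma^{-2}$.

\begin{Cor}\label{C:price}
Let $u$ be a standard Gaussian vector, $\Gamma_N\to W$, and $Q_0=Q(\theta^2W\gamma^{-2})$.
\begin{enumerate}
\item[(i)] When $\Gamma_N$ is known, the optimal error converges to $\theta^2(1-Q_0^2)$. The same error can be attained, not necessarily in polynomial time, when $\Gamma_N$ is only known to lie in a given set of $e^{o(N^2)}$ profiles.
\item[(ii)] If $Q_0>0$, then $Q=Q_0$ if and only if $W(x,y)$ is a Dirac mass for almost every $(x,y)$.
\end{enumerate}
\end{Cor}

\paragraph{Signals of any rank.}
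Theorem \ref{T:lower}(i) is derived from a comparison that assumes no structure of the signal. Index the pairs $i<j$ by $e$.

\begin{Th}\label{T:info}
Let $M=(M_e)$ be a random array with $\max_e\E M_e^8\le C_0$, and let $O$ be any side information. Let $\Gamma$ be a random profile of law $\pi$, and let $g,\tilde g$ be standard Gaussian arrays. Assume that $(M,O)$, $\Gamma$, $g$ and $\tilde g$ are independent. For any measures $\mu_e\in\cM$, put
\[
Y_e=\frac{M_e}{\sqrt N}+\gamma_eg_e,\qquad \tilde Y_e=\sqrt{\frac{\cI(\mu_e)}N}\,M_e+\tilde g_e .
\]
Then, with $C$ depending only on $C_0$ and $\gamma_\pm$,
\[
\frac1N\big|I(M;Y\,|\,O)-I(M;\tilde Y\,|\,O)\big|\le C\Big(\frac{\KL(\pi\,\|\otimes_e\mu_e)}{N^2}\Big)^{1/6}+\frac C{\sqrt N}.
\]
\end{Th}

The mutual informations here are at most of order $N$, while the variances may carry any dependence of entropy cost $o(N^2)$.

Theorems \ref{T:upper} and \ref{T:lower} extend to rectangular matrices (Theorem \ref{T:rect}). They are limited to rank one, and they give no rate of convergence. Unlike \cite{BM}, we need a lower bound on the variances.

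\subsection{Organization of the paper}

Section \ref{S:lit} discusses earlier work and Section \ref{S:ex} gives examples. Section \ref{S:org} outlines the proofs, which occupy Sections \ref{S:upper} to \ref{S:lower}. Section \ref{S:rect} treats the rectangular model.

\section{Related literature and methods}\label{S:lit}

\subsection{Known profiles}

For a constant profile, $\theta_*$ is the threshold of the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}. For a general profile, the outliers of $H$ are described in \cite{BM}, but $H$ is in general not the best matrix to diagonalize.

The limits of estimation with a known inhomogeneous profile were found by Behne and Reeves \cite{BR} and by Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ}. Equation \eqref{fixed} is the fixed point equation of that theory for a Gaussian prior, and we do not claim the first assertion of Corollary \ref{C:price}(i) as new. Pak, Ko and Krzakala \cite{PKK} proposed a spectral method for block profiles, whose transition was established in \cite{MKK,BCSvH}. Our matrix $B_t$ is theirs with learned weights. It is a dense form of the Bethe Hessian \cite{SKZ}.

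\subsection{Non-Gaussian noise}

For independent entries with known laws, the noise acts only through its Fisher information \cite{LKZ,KXZ,GKKZ}. One then applies the score to each entry before diagonalizing \cite{LKZ,PWBM}. Montanari, Ruan and Yan \cite{MRY} learn the score when the noise entries are i.i.d.\ with an unknown law. When $\pi=\otimes_e\mu_e$, Theorem \ref{T:info} is a version of this channel universality. Its new content is the dependent case.

\subsection{Unknown profiles}

Existing methods correct the diagonal of the Gram matrix \cite{ZCW}, rescale rows and columns \cite{LK}, or equalize the noise under a general profile \cite{LSPLK}. Bao, Cheong, Li and Qiu \cite{BCLQ} estimate the sizes of the spikes by random splitting, without knowledge of the profile. To our knowledge, neither the optimal threshold nor the optimal error was known for an arbitrary unknown profile.

Our procedure follows the empirical Bayes idea of Robbins \cite{Rob}, with spectral truncation as in \cite{Cha}. Theorem \ref{T:lower}(i) is in the spirit of Rissanen's theorem \cite{Ris}, that a universal bound can only be beaten on a small set of parameters.

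\section{Applications}\label{S:ex}

\paragraph{Profiles with hidden labels.}
Let $\gamma_{ij}=\gamma(x_i,x_j)$, where the function $\gamma$ is continuous or piecewise constant on a grid, and the $x_i$ are equidistributed in $[0,1]$. Then $W(x,y)=\delta_{\gamma(x,y)}$. The procedure has the same asymptotic error as the best estimator that knows the profile, although it knows neither $\gamma$ nor the $x_i$.

\paragraph{Scattered profiles.}
Let $W$ be constant, equal to a measure $\mu$ that is not a Dirac mass. For profiles drawn from $\pi_N^W$, three different thresholds appear:
\[
\Big(\int\gamma^2d\mu\Big)^{1/2}\ >\ \cI(\mu)^{-1/2}\ >\ \Big(\int\gamma^{-2}d\mu\Big)^{-1/2}.
\]
They correspond to the largest eigenvalue of $H$, to the best method that ignores the profile, and to the best method that knows it.

Theorem \ref{T:upper} also covers deterministic scattered profiles, such as two variances arranged along a Paley graph. An estimator designed for that one pattern does better on it. The exceptional set in Theorem \ref{T:lower}(i) therefore cannot be removed.

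\paragraph{The hardest profile for detection.}
By \eqref{CR} and Jensen's inequality,
\[
\|\cI_W\|\ge\iint\cI_W\ge\Big(\iint W\gamma^2\Big)^{-1}.
\]
Equality holds throughout only if $W$ is a constant Dirac mass. At a given average variance, every other limit has a strictly smaller threshold than homoscedastic noise, even when the profile is unknown.

\section{Organization of the proofs}\label{S:org}

The procedure uses the moduli of the entries to learn $W$, and their signs to find $u$. It forms a deformed matrix with a variance profile, whose Dyson equation has a gap around zero. The spike produces an approximate null vector of this matrix. A few atypical rows may create spurious eigenvalues in the gap, but there are only $o(N)$ of them, and a small held-out sample separates the signal from the rest. No control of extreme eigenvalues is needed.

For the converse, we condition $\pi_N^W$ on the set where an estimator does too well. This costs entropy $o(N^2)$, so Theorem \ref{T:info} reduces the problem to a known profile. There we use the van Trees inequality.

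We write $Y=\sqrt NH$. The symbol $\circ$ is the entrywise product, $|\cdot|$ is the Euclidean norm, and $L_N$ stands for a power of $\log N$. A function on $[0,1]$ or $[0,1]^2$ is identified with the array of its cell averages. We relabel the indices so that $\Gamma_N\to W$ holds as written. In Sections \ref{S:org} and \ref{S:upper}, the profile may be random, independent of $(u,g)$, and convergent in probability.

\begin{Lem}\label{L:fixed}
Let $K$ be a symmetric kernel lying between two positive constants.
\begin{enumerate}
\item[(a)] If $0\le p\le Kp/(1+Kp)$, then $p\le q_K$.
\item[(b)] If $\|K\|\le1$, then $q_K=0$. Otherwise $q_K$ is bounded away from $0$ and $1$.
\item[(c)] $Q((1-\eta)K)\to Q(K)$ as $\eta\downarrow0$.
\end{enumerate}
\end{Lem}

\begin{proof}
The map $p\mapsto Kp/(1+Kp)$ is monotone. Its iterates starting from $\one$ decrease to $q=q_K$ and dominate every subsolution. This gives (a).

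If $q\neq0$, then $\langle q,Kq\rangle=\int q^2/(1-q)>\int q^2$, so $\|K\|>1$. Moreover $\inf K\int q\le Kq\le\sup K$, which bounds $q$ away from $0$ and $1$. Conversely, if $\|K\|>1$, a small multiple of the Perron eigenfunction is a subsolution. This proves (b).

Finally, $(1-\eps)q$ is a subsolution for $(1-\eta)K$ as soon as $(1-\eta)(1-q+\eps q)\ge1-q$. When $q\ne0$, this holds for small $\eta$ by (b).
\end{proof}

\begin{Lem}\label{L:kernel}
If $F$ is continuous on $\cM\times[\gamma_-,\gamma_+]$, then the matrix $F(W_N(i,j),\gamma_{ij})$ converges to the kernel $\int F(W,\gamma)\,W(d\gamma)$.
\end{Lem}

\begin{proof}
By the Stone--Weierstrass theorem we may take $F(\mu,\gamma)=F_1(\mu)F_2(\gamma)$. Since $W_N\to W$ in measure, $F_1(W_N)\to F_1(W)$ in $L^2$. Up to a small $L^2$ error we may replace both by one fixed step kernel. Entrywise multiplication by a fixed step kernel is continuous for the operator norm, and $F_2(\Gamma_N)\to WF_2$.
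\end{proof}

\section{The adaptive procedure}\label{S:upper}

\subsection{Definition}

Put $f_l(\gamma)=e^{-l\gamma^2}=\E\cos(\sqrt{2l}\,\gamma g)$. Let $\cM_k\subset\cM$ consist of the empirical measures of $k$-tuples from the regular grid of $[\gamma_-,\gamma_+]$ with $k+1$ points.

We form one candidate for each choice of integers $2\le\kappa\le\log N$, $1\le k\le\log\log N$, $1\le r\le N$, and of $t\in N^{-1}\mathbb Z\cap(0,\log N]$.

\begin{enumerate}
\item \emph{Splitting.} Put each pair $\{i,j\}$ in a set $A=A_\kappa$ independently with probability $1/\kappa$.

\item \emph{Learning.} For $l\le k$, let $C_l$ have entries $\frac\kappa{\kappa-1}\cos(\sqrt{2l}\,Y_{ij})$ outside $A$, and zero on $A$ and on the diagonal. Let $\hat C_l$ be a best symmetric approximation of $C_l$ of rank $k$. Let $\hat\mu_{ij}$ minimize $\sum_{l\le k}2^{-l}(\hat C_l(i,j)-\int f_l\,d\mu)^2$ over $\mu\in\cM_k$.

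\item \emph{Weighting.} Put $a_{ij}=\psi_{\hat\mu_{ij}}(|Y_{ij}|)$ outside $A$, and $a_{ij}=0$ on $A$ and on the diagonal. Define
\begin{equation}\label{B}
S_{ij}=\frac{a_{ij}\,\mathrm{sign}(Y_{ij})}{\sqrt N},\qquad D=\mathrm{diag}\Big(\sum_jS_{ij}^2\Big),\qquad B_t=I+t^2D-tS .
\end{equation}
Let $\Pi$ be the projection on the eigenvectors of the $r$ eigenvalues of $B_t$ of smallest modulus.

\item \emph{Compression.} Let $(\lambda,v)$ be the top eigenvalue and a unit top eigenvector of the compression of $\kappa H\circ\one_A$ to the range of $\Pi$. The candidate is $(\lambda-\mathrm{pen},v)$, where
\[
\mathrm{pen}=10\,\kappa\,\gamma_+\sqrt{(r+\log N)/N}.
\]
\end{enumerate}

The output $(\hat c,\hat v)$ is the candidate with the largest first component. For large $N$ there are at most $N^3$ candidates, and $|\cM_k|\le(k+1)^k\le N$. The procedure thus runs in polynomial time.

\subsection{Calibration of the weights}

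Put $b_{ij}=|Y_{ij}|/\gamma_{ij}^2$. Consider symmetric weights $a$ with zero diagonal, which depend only on $A$ and on the moduli $|Y_{ij}|$ outside $A$, vanish on $A$, and satisfy $0\le a_{ij}\le|Y_{ij}|/\gamma_-^2$. We say that they are \emph{calibrated with kernel $J$} if
\[
a\circ a\to J\qquad\text{and}\qquad a\circ b\to J\qquad\text{in probability.}
\]

\begin{Lem}\label{L:cal}
Fix $\kappa$. There is a deterministic sequence $k=k_N\le\log\log N$ for which the weights of step 3 are calibrated with kernel $(1-1/\kappa)\cI_W$.
\end{Lem}

\begin{proof}
We have $\max|Y_{ij}-\gamma_{ij}g_{ij}|=o(1)$. The matrix Bernstein inequality \cite{Tro} then gives $C_l\to Wf_l$ for each $l$.

Fix $k$. Let $E=W_Nf_l$, and let $E'$ be a best approximation of $E$ of rank $k$. Expanding $\|C_l-\hat C_l\|_F^2\le\|C_l-E'\|_F^2$ gives
\[
\|\hat C_l-E\|_F^2\le\|E'-E\|_F^2+2\,\Tr\big[(C_l-E)(\hat C_l-E')\big].
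\]
The trace is $o(N^2)$, because $\|C_l-E\|=o(N)$ while $\hat C_l-E'$ has rank at most $2k$ and Frobenius norm $O(N)$. Also $N^{-2}\|E'-E\|_F^2$ converges to the sum of the squared singular values of $Wf_l$ beyond the $k$-th one. This sum tends to zero as $k\to\infty$.

The distance defined by $d(\mu,\nu)^2=\sum_l2^{-l}(\int f_l\,d\mu-\int f_l\,d\nu)^2$ metrizes $\cM$, and the sets $\cM_k$ become dense. Hence, if $k_N\to\infty$ slowly enough,
\[
N^{-2}\sum_{i,j}d\big(\hat\mu_{ij},W_N(i,j)\big)^2=o(1).
\]

By \eqref{score}, $\psi_\mu(x)$ is jointly continuous and odd, and $0\le\psi_\mu(x)\le x/\gamma_-^2$ for $x\ge0$. Up to errors of Frobenius norm $o(N)$, we may thus replace $a_{ij}$ by $\psi_{W_N(i,j)}(\gamma_{ij}|g_{ij}|)\one_{ij\notin A}$ and $b_{ij}$ by $|g_{ij}|/\gamma_{ij}$, in both $a\circ a$ and $a\circ b$.

Given the profile, the two new matrices have independent entries with bounded moments. They are therefore within $o(N)$ of their means in operator norm. These means are $(1-1/\kappa)F(W_N(i,j),\gamma_{ij})$, with
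\[
F(\mu,\gamma)=\E\,\psi_\mu(\gamma g)^2\qquad\text{and}\qquad F(\mu,\gamma)=\E\big[\psi_\mu(\gamma g)\,g/\gamma\big]
\]
respectively. In both cases $\int F(\mu,\gamma)\mu(d\gamma)=\cI(\mu)$ by \eqref{score}. We conclude with Lemma \ref{L:kernel}.
\end{proof}

\subsection{An outlier at the origin}

\begin{Prop}\label{P:out}
Let $a$ be calibrated with a kernel $J$ lying between two positive constants, and assume that $K=\theta^2J$ satisfies $\|K\|>1$. Let $|t-\theta|\le1/N$. There is $c>0$ such that the spectral projection $\Pi$ of $B_t$ on $[-c,c]$ satisfies
\[
\mathrm{rank}\,\Pi=o(N),\qquad |\Pi u|^2/N\ge Q(K)-o(1).
\]
\end{Prop}

\begin{proof}
\emph{Step 1: a deformed model.}
Condition on $u$, $\Gamma_N$, $A$ and the moduli of $Y$. With probability tending to one, all the $|u_i|$, $a_{ij}$ and $b_{ij}$ are at most $L_N$. The signs of the $Y_{ij}$ are now independent, with means
\[
\beta_{ij}=\tanh\big(\theta u_iu_jb_{ij}/\sqrt N\big).
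\]
Realize them as $\mathrm{sign}(U_{ij}+\beta_{ij})$, with $U_{ij}$ independent and uniform on $[-1,1]$. Put $S^0_{ij}=a_{ij}\,\mathrm{sign}(U_{ij})/\sqrt N$.

The entries of $S-S^0$ are independent and bounded by $L_NN^{-1/2}$. Their variances are at most $L_NN^{-3/2}$, and their means are $\theta u_iu_ja_{ij}b_{ij}/N+O(L_NN^{-2})$. The matrix Bernstein inequality shows that $\|S\|+\|D\|\le L_N$, and that $\theta(S-S^0)$ is within $o(1)$ of the matrix $(\theta^2u_iu_ja_{ij}b_{ij}/N)$ in operator norm.

In this last matrix we may replace $\theta^2a\circ b$ by $K$. On the indices where $|u_i|\le R$, the error has norm $R^2o(1)$ by calibration. The rest of the error has an expected squared Frobenius norm that tends to zero as $R\to\infty$, uniformly in $N$. Thus, in operator norm,
\begin{equation}\label{dec}
B_t=B^0-T+o(1),\qquad B^0=I+\theta^2D-\theta S^0,\qquad T_{ij}=\frac{u_iu_jK(i,j)}N .
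\end{equation}

\emph{Step 2: the Dyson equation.}
For $\mathrm{Im}\,z>0$, the equation
\begin{equation}\label{dyson}
1/G=1+K\one-z-KG
\end{equation}
has a unique bounded solution with $\mathrm{Im}\,G>0$. It has the form $G_x(z)=\int(\lambda-z)^{-1}\nu_x(d\lambda)$, where the $\nu_x$ are probability measures \cite[Theorem 2.1]{AEK}.

Fix $z$ with $(\mathrm{Im}\,z)^2>\|K\|$. Let $R=(B^0-z)^{-1}$, and let $R^{(i)}$ be the resolvent of the minor without index $i$. The Schur complement formula reads
\[
1/R_{ii}=1+\theta^2D_{ii}-z-\theta^2\sum_{j,l}S^0_{ij}R^{(i)}_{jl}S^0_{li}.
\]
The terms $j\ne l$ contribute a centered variable of conditional variance $O(L_N/N)$. Moreover $\sum_{j\ne i}|R^{(i)}_{jj}-R_{jj}|\le1/\mathrm{Im}\,z$. So the function $\rho=(R_{ii})_i$ solves \eqref{dyson}, with $\theta^2a\circ a$ in place of $K$, up to an error that is $o(1)$ in $L^2[0,1]$. Since $|\rho|,|G|\le1/\mathrm{Im}\,z$, calibration gives
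\[
\|\rho-G\|_2\le(\mathrm{Im}\,z)^{-2}\|K\|\,\|\rho-G\|_2+o(1).
\]
Hence $\|\rho-G\|_2=o(1)$.

The conditional law of $B^0$ is invariant under conjugation by diagonal sign matrices. The conditional mean of $R$ is therefore diagonal. Let $x,x'$ be unit vectors that are fixed by the conditioning. A second order resolvent expansion and the Efron--Stein inequality bound the conditional variance of $x^TRx'$ by $O(L_N/N)$.

Combine these facts with the law of large numbers for the $u_i^2$. For bounded real functions $\phi,\phi'$ on $[0,1]$, we obtain $N^{-1}\langle\phi\circ u,R(\phi'\circ u)\rangle\to\int\phi\phi'G$. By polarization and the continuity theorem for Stieltjes transforms, every bounded continuous $f$ satisfies, in probability,
\begin{equation}\label{iso}
\begin{aligned}
\frac1N\big\langle\phi\circ u,f(B^0)(\phi'\circ u)\big\rangle&\to\int\phi(x)\phi'(x)\,\nu_x(f)\,dx,\\
\frac1N\Tr f(B^0)&\to\int\nu_x(f)\,dx .
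\end{aligned}
\end{equation}

\emph{Step 3: a gap.}
Put $q=q_K$, $G_0=1-q$ and $y=Kq=q/G_0$. Then $G_0$ solves \eqref{dyson} at $z=0$, and
\[
G_0^2\,Kq=G_0\,q\le(1-\inf q)\,q .
\]
For small $|z|$, the map $G\mapsto(1+K\one-z-KG)^{-1}$ is therefore a contraction near $G_0$ in the norm $\|G/q\|_\infty$.

Its fixed point is analytic in $z$ and real for real $z$. When $\mathrm{Im}\,z>0$, the iterates starting from $G_0$ have nonnegative imaginary part, so this fixed point is the solution of Step 2. Hence there is $c>0$ such that the $\nu_x$ do not charge $(-2c,2c)$. Moreover
\[
\int\lambda^{-1}d\nu_x=G_0(x),\qquad\int\lambda^{-2}d\nu_x=G_1(x),\qquad\text{where}\quad G_1/G_0^2=1+KG_1 .
\]
Multiply the last equation by $q$, integrate, and use the symmetry of $K$. This gives $\int G_1q\,(G_0^{-2}-G_0^{-1})=\int q$, that is,
\begin{equation}\label{norm}
\int y^2G_1=\int q .
\end{equation}

Since $\|T\|_F=O(1)$ in probability, \eqref{dec} and \eqref{iso} show that $B_t$ has $o(N)$ eigenvalues in $[-c,c]$.

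\emph{Step 4: an approximate null vector.}
Let $f$ be smooth, with $f(\lambda)=1/\lambda$ for $|\lambda|\ge c$, and put $w=f(B^0)(y\circ u)$. By \eqref{iso} and \eqref{norm},
\begin{equation}\label{w}
\frac{|w|^2}N\to\int q,\qquad\frac{\langle\phi\circ u,w\rangle}N\to\int\phi\,q,\qquad\frac{|B^0w-y\circ u|^2}N\to0 .
\end{equation}
Approximate $K$ in $L^2$ by a step kernel. This changes $T$ by a small amount in Frobenius norm, so the second limit gives $|Tw-(Kq)\circ u|^2=o(N)$.

As $Kq=y$, we get $|B_tw|^2=o(N)$, and so $|w-\Pi w|^2=o(N)$. Finally,
\[
|\Pi u|^2\ge\frac{\langle u,\Pi w\rangle^2}{|w|^2}=N\,Q(K)+o(N).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T:upper}}

Fix a candidate. Given $u$, the profile, $A$ and the entries outside $A$, the projection $\Pi$ is fixed and $\kappa X\circ\one_A$ is a centered Gaussian matrix. Its quadratic form at a unit vector has variance at most $2\kappa^2\gamma_+^2/N$. Using a $1/4$-net of the unit sphere of the range of $\Pi$, with at most $9^r$ points, we get
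\[
\P\big(\|\Pi(\kappa X\circ\one_A)\Pi\|>\mathrm{pen}\big)\le2\cdot9^re^{-6(r+\log N)}\le2N^{-6}.
\]
A union bound over the candidates proves (i).

By the matrix Bernstein inequality, $\max_\kappa\|\kappa Z\circ\one_{A_\kappa}-Z\|\le N^{-1/3}$ with probability $1-O(N^{-3})$. So, outside an event of probability $O(N^{-3})$, all the candidates satisfy
\begin{equation}\label{sel}
\frac\theta N|\Pi u|^2-2\,\mathrm{pen}-N^{-1/3}\ \le\ \lambda-\mathrm{pen}\ \le\ v^TZv+N^{-1/3}.
\end{equation}

Suppose that $Q>0$, and fix a large $\kappa$. Lemma \ref{L:cal} and Proposition \ref{P:out} provide a candidate with $\mathrm{pen}=o(1)$ and
\[
|\Pi u|^2/N\ge Q\big((1-1/\kappa)\theta^2\cI_W\big)-o(1).
\]
Since $\kappa$ is arbitrary, Lemma \ref{L:fixed}(c) gives $\hat c\ge\theta Q-o(1)$. The upper bound in \eqref{sel} then gives the bound on $\langle\hat v,u\rangle^2$. When $Q=0$, both bounds are trivial.

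In all cases, the upper bound in \eqref{sel} implies
\[
\|\hat Z-Z\|_F^2=\|Z\|_F^2-2\hat c_+\hat v^TZ\hat v+\hat c_+^2\le\|Z\|_F^2-\hat c_+^2+2N^{-1/3}\big(\|Z\|_F+1\big).
\]
On the exceptional event we use $\hat c_+\le\|H\|_F\log N$ and $\E\|H\|_F^4=O(N^2)$. This event thus contributes $o(1)$ to the mean. Since $\E\|Z\|_F^2\to\theta^2$, Fatou's lemma completes the proof.\qed

\section{Universality of the mutual information}\label{S:info}

We write $\sh$ for the differential entropy.

\begin{Lem}\label{L:ent}
Let $(M,\gamma)$ be a pair of real random variables with $\E M^6<\infty$ and $\gamma\in[\gamma_-,\gamma_+]$. Let $g$ be an independent standard Gaussian variable, and $\xi=g/\gamma$. Write $\langle\cdot\rangle$ for the conditional expectation given $\gamma g$. Then
\[
\sh(tM+\gamma g)-\sh(\gamma g)=\frac{t^2}2\,\E\big[\langle M^2\xi\rangle\langle\xi\rangle-\langle M\xi\rangle^2\big]+O\big(|t|^3(\E M^6)^{1/2}\big),
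\]
with a constant that depends only on $\gamma_-$.
\end{Lem}

\begin{proof}
Let $p_t$ be the density of $tM+\gamma g$, let $\sh(t)$ be its entropy, and let $\langle\cdot\rangle_t$ be the conditional expectation given this variable. With $\mathrm{He}_k$ the Hermite polynomials, put
\[
\ell_k=\langle M^k\gamma^{-k}\mathrm{He}_k(g)\rangle_t,\qquad\tilde\ell_k=\langle M^k\gamma^{1-k}\mathrm{He}_{k-1}(g)\rangle_t .
\]
Then $\partial_t^kp_t=p_t\ell_k=-\partial_x(p_t\tilde\ell_k)$ and $\partial_x\log p_t=-\langle\xi\rangle_t$. Differentiate $-\int p_t\log p_t$, and integrate by parts in the terms that contain the logarithm. This gives
\[
\sh'=\E[\tilde\ell_1\langle\xi\rangle_t],\qquad\sh''=\E[\tilde\ell_2\langle\xi\rangle_t-\ell_1^2],\qquad\sh'''=\E[\tilde\ell_3\langle\xi\rangle_t-3\ell_1\ell_2+\ell_1^3].
\]
All these integrals converge absolutely, since $|\log p_t(x)|$ grows at most quadratically in $x$. The Jensen and H\"older inequalities give $|\sh'''|\le C(\E M^6)^{1/2}$. Finally, $\sh(t)$ is even because $g$ is symmetric, so $\sh'(0)=0$.
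\end{proof}

\begin{Lem}\label{L:erase}
Put $\Xi_e=\gamma_eg_e$, and let $\Xi_{-e}$ be the array $\Xi$ without its entry $e$. Let $\tau_e$ be the expected total variation distance between $\mu_e$ and the conditional law of $\gamma_e$ given $\Xi_{-e}$. Then
\[
\sum_e\tau_e^2\le\frac{\gamma_+}{2\gamma_-}\,\KL(\pi\,\|\otimes_e\mu_e).
\]
\end{Lem}

\begin{proof}
Attach independent uniform marks $U_e\in[0,1]$ to the pairs. Let $D_e(t)$ be the expected relative entropy, with respect to $\mu_e$, of the law of $\gamma_e$ given the entries $\gamma_{e'}$ with $e'\ne e$ and $U_{e'}<t$. By convexity, $D_e$ is nondecreasing. The chain rule, applied in the order of the marks, gives
\[
\KL(\pi\,\|\otimes_e\mu_e)=\sum_e\int_0^1D_e(t)\,dt .
\]

Put $\eta=\gamma_-/\gamma_+$. The density of $\mathcal N(0,\gamma^2)$ is at least $\eta$ times the density of $\mathcal N(0,\gamma_-^2)$. So $\Xi_{e'}$ can be generated without looking at $\gamma_{e'}$ whenever $U_{e'}\ge1-\eta$. By convexity and Pinsker's inequality,
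\[
2\tau_e^2\le D_e(1-\eta)\le\eta^{-1}\int_0^1D_e(t)\,dt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:info}]
Order the pairs. We pass from $(\Xi,\tilde Y)$ to $Y$ by replacing $(\Xi_e,\tilde Y_e)$ with $Y_e$, one pair at a time. Keeping $\Xi_e$ in the data matters, because it carries information on the other variances. At the start $\Xi$ is independent of $(M,O,\tilde Y)$, so the information equals $I(M;\tilde Y\,|\,O)$.

At step $e$, let $\cR$ consist of $O$ and the current data at all the other pairs. By translation invariance, $\sh(Y_e|\cR,M)=\sh(\Xi_e|\cR,M)$. The change of information is therefore
\[
\Delta_e=\big[\sh(Y_e|\cR)-\sh(\Xi_e|\cR)\big]-\big[\sh(\tilde Y_e|\cR,\Xi_e)-\sh(\tilde g_e)\big].
\]
Apply Lemma \ref{L:ent} conditionally to each bracket, with $t=N^{-1/2}$, and with $\gamma=1$ in the second one. Let $\xi=g_e/\gamma_e$, and let $\langle\cdot\rangle$ now denote the conditional expectation given $(\cR,\Xi_e)$. We obtain
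\begin{equation}\label{Delta}
2N\Delta_e=\E\big[\langle M_e^2\xi\rangle\langle\xi\rangle-\langle M_e\xi\rangle^2\big]-\cI(\mu_e)\,\E\big[M_e^2-\langle M_e\rangle^2\big]+O(N^{-1/2}).
\end{equation}

Suppose first that $\gamma_e$ has law $\mu_e$ and is independent of $(M,\cR)$. Then both main terms equal $\cI(\mu_e)\,\E\,\mathrm{Var}(M_e|\cR)$, and they cancel.

In general, $(M,\cR)$ is a function of $\Xi_{-e}$ and of variables independent of $(\Gamma,g)$. The joint law of $(M,\cR,\gamma_e,g_e)$ is thus within total variation $\tau_e$ of the law just considered. It remains to show that the main terms change by $O(\tau_e^{1/3})$ between these two laws.

By polarization, it suffices to treat $\E\langle V\rangle^2$, where $V$ has a bounded fourth moment under both laws. Truncating $V$ at level $R$ changes this quantity by $O(1/R)$. When $|V|\le R$,
\[
\E\langle V\rangle^2=\sup_{|f|\le R}\E\big[2Vf(\cR,\Xi_e)-f(\cR,\Xi_e)^2\big],
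\]
and the right side changes by $O(R^2\tau_e)$. We take $R=\tau_e^{-1/3}$.

Hence $|\Delta_e|\le CN^{-1}(\tau_e^{1/3}+N^{-1/2})$. Summing over $e$, with H\"older's inequality and Lemma \ref{L:erase}, proves the theorem.
\end{proof}

\section{Lower bounds}\label{S:lower}

In Sections \ref{S:known} and \ref{S:unknown}, the vector $u$ is standard Gaussian. We put $O_s=\sqrt s\,u+z$, where $z$ is an independent standard Gaussian vector.

\subsection{The model with a known profile}\label{S:known}

\begin{Prop}\label{P:vT}
Let $K_N$ be symmetric matrices with uniformly bounded nonnegative entries, such that $K_N\to K$. For $i<j$, let $\tilde Y_{ij}=\sqrt{K_N(i,j)/N}\,u_iu_j+\tilde g_{ij}$. Then
\[
\lim_{s\downarrow0}\ \limsup_{N\to\infty}\ \frac1N\,\E\big|\E[u\,|\,\tilde Y,O_s]\big|^2\le Q(K).
\]
\end{Prop}

\begin{proof}
\emph{Step 1: pinning.}
Following \cite{Mon}, reveal $u$ at independent uniform indices, one after another. The posterior means form a martingale, and the mean squares of its increments sum to at most $N$.

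So there is a set $P$ of at most $\sqrt N$ indices with the following property. If $\cF=\sigma(\tilde Y,O_s,u_P)$, $m=\E[u|\cF]$ and $m^{(i)}=\E[u|\cF,u_i]$, then
\begin{equation}\label{pin}
\frac1N\sum_i\E|m^{(i)}-m|^2\le2\sqrt N .
\end{equation}
The $i$-th column of the conditional covariance matrix $\Sigma$ of $u$ given $\cF$ is $\E[u_i(m^{(i)}-m)|\cF]$. By \eqref{pin} and the Cauchy--Schwarz inequality, $\|\Sigma\|_F=o(N)$.

Put $p_i=\E m_i^2$. Since conditioning on more data increases the second moment of the posterior mean, it is enough to bound $N^{-1}\sum_ip_i$.

\emph{Step 2: the van Trees inequality} \cite{GL}.
Fix $i\notin P$, and put $\sigma_j=\sqrt{K_N(i,j)/N}$ for $j\ne i$. The derivative in $u_i$ of the joint log-density of $u$ and the data is
\[
\zeta=-u_i+\sqrt s\,z_i+\chi,\qquad\chi=\sum_{j\ne i}\sigma_ju_j\tilde g_{ij}.
\]
Integration by parts gives $\E[(u_i-m_i)\zeta]=-1$. We may replace $\zeta$ by its conditional expectation given $(\cF,u_i)$. With $\bar\chi=\E[\chi|\cF,u_i]$, the Cauchy--Schwarz inequality then gives
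\begin{equation}\label{vT}
(1-p_i)\big(1+s+\E\bar\chi^2\big)\ge1 .
\end{equation}

Write $\tilde g_{ij}=\tilde Y_{ij}-\sigma_ju_iu_j$ in the definition of $\chi$. The derivative of $\bar\chi$ in $\tilde Y_{ij}$ is then
\[
\sigma_jm_j^{(i)}+\sigma_ju_i\,\mathrm{Cov}(\chi,u_j\,|\,\cF,u_i).
\]
Gaussian integration by parts in $\E\bar\chi^2=\E[\chi\bar\chi]$ yields
\[
\E\bar\chi^2=\sum_j\sigma_j^2\,\E\big(m_j^{(i)}\big)^2+\E\big[u_i(\chi-\bar\chi)V_i\big],\qquad V_i=\sum_j\sigma_j^2m_j^{(i)}(u_j-m_j).
\]

By \eqref{pin}, we may replace $m^{(i)}$ by $m$ in both sums, with errors that vanish on average over $i$. After this replacement, $V_i$ is centered given $\cF$, with conditional variance at most $C|m|^2\|\Sigma\|/N^2=o(1)$. All the variables involved have bounded moments of every order. Hence
\[
\E\bar\chi^2=\frac1N\sum_jK_N(i,j)\,p_j+\eps_i,\qquad\frac1N\sum_{i\notin P}|\eps_i|\to0 .
\]

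\emph{Step 3: passing to the limit.}
View $(p_i)$ as a function on $[0,1]$, and let $p$ be a weak limit point in $L^2$. Since $K$ is compact and $K_N\to K$, inequality \eqref{vT} gives
\[
p\le\frac{s+Kp}{1+s+Kp}.
\]
A further weak limit as $s\downarrow0$ is a subsolution of \eqref{fixed}. It is at most $q_K$ by Lemma \ref{L:fixed}(a), whose proof needs only $K\ge0$.
\end{proof}

\subsection{Proofs of Theorem \ref{T:lower}(i) and Corollary \ref{C:price}}\label{S:unknown}

\begin{proof}[Proof of Theorem \ref{T:lower}(i)]
Suppose that the statement fails. Along a subsequence, there are then estimators whose exceptional sets have probability $e^{-o(N^2)}$. Let $\pi_N$ be $\pi_N^W$ conditioned on these sets, and draw $\Gamma_N$ from $\pi_N$. Then $\KL(\pi_N\|\pi_N^W)=o(N^2)$, and the Bayes risk is at most $\theta^2(1-Q^2)-\eps$. We show that this is impossible.

For continuous $f$ and $\delta>0$, Hoeffding's inequality and a net argument give, for large $N$,
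\begin{equation}\label{LD}
\pi_N^W\big(\|f(\Gamma_N)-W_Nf\|>\delta N\big)\le2\cdot9^Ne^{-c_f\delta^2N^2}.
\end{equation}
So $\Gamma_N\to W$ in probability under $\pi_N$ as well.

Let $\tilde Y$ be as in Proposition \ref{P:vT}, with $K_N(i,j)=\theta^2\cI(W_N(i,j))$. These matrices converge to $\theta^2\cI_W$. Theorem \ref{T:info}, with $M_{ij}=\theta u_iu_j$ and $O=O_s$, gives for every fixed $s$
\begin{equation}\label{MI}
I(u;Y,O_s)-I(u;\tilde Y,O_s)=o(N).
\end{equation}

Let $m_s$ and $\Sigma_s$ be the conditional mean and covariance of $u$ given $(Y,O_s)$. Let $\tilde\Sigma_s$ be the conditional covariance given $(\tilde Y,O_s)$. We use two standard identities for Gaussian channels \cite{GSV,EM}, which hold in both models:
\[
\frac d{ds}I(u;Y,O_s)=\frac12\E\,\Tr\,\Sigma_s,\qquad\frac d{ds}\E\,\Tr\,\Sigma_s=-\E\|\Sigma_s\|_F^2 .
\]
Comparing the increments of \eqref{MI} over $[2s,3s]$, we get
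\[
\E\,\Tr\,\Sigma_{2s}\ge\E\,\Tr\,\tilde\Sigma_{3s}-o(N).
\]
By the second identity, there is $s'\in[s,2s]$ with $\E\|\Sigma_{s'}\|_F^2\le N/s$. Write $m=m_{s'}$ and $\Sigma=\Sigma_{s'}$. Since $\E|m|^2=N-\E\,\Tr\,\Sigma$, Proposition \ref{P:vT} gives
\begin{equation}\label{mean}
\limsup_N\E|m|^2/N\le Q+\omega(s),\qquad\text{where }\omega(s)\to0\text{ as }s\downarrow0 .
\end{equation}

We next check that $|m|^2/N\ge Q-o(1)$, which is trivial if $Q=0$. Let $\Pi$ be the projection given by Lemma \ref{L:cal} and Proposition \ref{P:out}. It is a function of $Y$ and of independent randomness, and its rank is $o(N)$. Given these data and $O_{s'}$, the mean of $|\Pi(u-m)|^2$ is therefore
\[
\Tr(\Pi\Sigma)\le(\mathrm{rank}\,\Pi)^{1/2}\|\Sigma\|_F=o(N).
\]
So $|m|^2\ge|\Pi u|^2-o(N)$. Letting $\kappa\to\infty$ proves the claim.

With \eqref{mean}, it follows that $\limsup_N\E\big||m|^2/N-Q\big|\le\omega(s)$. The variable $|m|^2/N$ has bounded moments, so $\limsup_N\E|m|^4/N^2\le Q^2+C\omega(s)^{1/2}$.

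Every estimator, even one that also observes $O_{s'}$, has risk at least
\[
\frac{\theta^2}{N^2}\Big(\E|u|^4-\E\|mm^T+\Sigma\|_F^2\Big)\ge\theta^2\big(1-Q^2-C\omega(s)^{1/2}\big)-o(1).
\]
For small $s$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:price}]
Let $\mathcal C_N\ni\Gamma_N$ be the given set of profiles. Replace step 2 of the procedure by the choice of $\hat\Gamma\in\mathcal C_N$ that minimizes $\|C_1-f_1(\hat\Gamma)\|_F$. In step 3, take $a_{ij}=|Y_{ij}|/\hat\gamma_{ij}^2$ outside $A$.

Put $E=f_1(\hat\Gamma)-f_1(\Gamma_N)$. Minimality gives $\|E\|_F^2\le2\,\Tr[(C_1-f_1(\Gamma_N))E]$. By Hoeffding's inequality and a union bound over $\mathcal C_N$, the right side is $o(N^2)$. Hence $\|\hat\Gamma-\Gamma_N\|_F=o(N)$.

As in Lemma \ref{L:cal}, the weights are then calibrated with kernel $(1-1/\kappa)W\gamma^{-2}$. The proof of Theorem \ref{T:upper} gives the error $\theta^2(1-Q_0^2)$.

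When $\Gamma_N$ is known, the array $(Y_{ij}/\gamma_{ij})$ is exactly the model of Proposition \ref{P:vT}, with $K_N(i,j)=\theta^2\gamma_{ij}^{-2}$. The previous proof, from \eqref{MI} on, gives the matching lower bound. This proves (i).

For (ii), put $K=\theta^2\cI_W$ and $K_0=\theta^2W\gamma^{-2}$. By \eqref{CR} we have $K\le K_0$, and so $q_K\le q_{K_0}$. If $Q=Q_0>0$, these two functions coincide and are positive. Then \eqref{fixed} forces $(K_0-K)q_K=0$, that is, $K=K_0$. The equality case of \eqref{CR} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:lower}(ii)}

Put $\delta=\theta/\sqrt N$. At $\theta=0$, the $Y_{ij}$ are independent with densities $p_\mu$, where $\mu=W_N(i,j)$. The likelihood ratio of one entry, for the shift $\pm\delta$, is
\[
L_\pm(x)=\E\big[\exp(\pm\delta g/\gamma-\delta^2/2\gamma^2)\,\big|\,\gamma g=x\big].
\]
In $L^2(p_\mu)$, its even part has mean one and equals $1+O(\delta^2)$. Its odd part equals $\pm\delta\psi_\mu+O(\delta^3)$. Therefore
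\[
\int L_+L_\pm\,p_\mu=\int L_-L_\mp\,p_\mu=1\pm\delta^2\cI(\mu)+O(\delta^4).
\]

Let $E$ be the matrix with zero diagonal and entries $\delta^2\cI(W_N(i,j))$. The second moment of the full likelihood ratio is then at most $C\,\E\exp(v^TEv/2)$, where $v$ is uniform on $\{\pm1\}^N$.

The entries of $E$ are nonnegative, so replacing $v$ by a standard Gaussian vector increases every term of the exponential series. The second moment is thus at most $C\det(I-E)^{-1/2}$. This is bounded, because $\Tr E=0$, $\|E\|_F=O(1)$ and $\|E\|\to\theta^2/\theta_*^2<1$. Contiguity follows.\qed

\section{The rectangular model}\label{S:rect}

Let $N=n_1+n_2$, with $n_1/N\to\alpha\in(0,1)$. Suppose that we observe only the entries $H_{ij}$ of \eqref{model} with $i\le n_1<j$, and that we estimate the corresponding block $Z_{12}=\frac\theta Nu^{(1)}u^{(2)T}$. This is the real rank-one case of the information plus noise model of \cite{BM}.

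Relabellings must now preserve the two groups of indices, and the unobserved entries of the profile play no role. Redefine $\cI_W$ to be zero on $[0,\alpha]^2\cup(\alpha,1]^2$, and define $\theta_*$ accordingly. Let $Q_1$ and $Q_2$ be the integrals of $q=q_{\theta^2\cI_W}$ over $[0,\alpha]$ and $(\alpha,1]$.

\begin{Th}\label{T:rect}
In this model, the statements of Theorems \ref{T:upper} and \ref{T:lower} on detection and on the mean square error remain true, with $Z_{12}$ in place of $Z$ and
\[
\theta^2\big(\alpha(1-\alpha)-Q_1Q_2\big)
\]
in place of $\theta^2(1-Q^2)$.
\end{Th}

\begin{proof}
Lemma \ref{L:fixed} still holds. Indeed, a nonzero solution of \eqref{fixed} is bounded below on one interval, and hence on the other.

Run steps 1 to 3 with the unobserved entries of $C_l$ and of $a$ set to zero. The proof of Lemma \ref{L:cal} gives calibration with the new kernel. The proof of Proposition \ref{P:out} uses the positivity of the kernel only through Lemma \ref{L:fixed}, so it applies as well.

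We need the norm of each half of the vector $w$ in that proof. Let $P_1$ be the indicator of the first group of indices, or of $[0,\alpha]$. For small fixed $\eps$, apply Steps 2 and 3 to $B^0+\eps P_1$. This replaces $z$ by $z-\eps P_1$ in \eqref{dyson}. Put $w_\eps=f(B^0+\eps P_1)(y\circ u)$. The last limit in \eqref{w}, for both matrices, gives
\[
\langle y\circ u,w-w_\eps\rangle=\eps\langle w_\eps,P_1w\rangle+o(N).
\]
The function $f$ is operator Lipschitz, since $f',f''\in L^2$. So $|w-w_\eps|\le C|\eps|\,|u|$. Dividing by $\eps N$, and letting $N\to\infty$ and then $\eps\to0$, we get
\[
|P_1w|^2/N\to\int y^2G_1',\qquad\text{where}\quad G_1'/G_0^2=P_1+KG_1' .
\]
The computation that led to \eqref{norm} gives $\int y^2G_1'=\int_0^\alpha q_K$. The second group is handled in the same way.

For $j=1,2$, let $\Pi_j$ project on the restriction of the range of $\Pi$ to the $j$-th group. It has rank $o(N)$. By \eqref{w}, $|\Pi_ju^{(j)}|^2/N\ge Q_j-o(1)$, up to an error that vanishes as $\kappa\to\infty$.

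In step 4, take the top singular triple $(\lambda,v_1,v_2)$ of the held-out block compressed by $\Pi_1$ and $\Pi_2$. Replace $r$ by $2r$ in the penalty, and output $\hat c_+\hat v_1\hat v_2^T$. The net bound applies to the Hermitian dilation compressed by $\Pi_1\oplus\Pi_2$. As in \eqref{sel}, we obtain $\hat c_+\ge\theta\sqrt{Q_1Q_2}-o(1)$, and the upper bounds follow.

For the converse, apply Theorem \ref{T:info} with $M_{ij}=0$ at the unobserved pairs. This only gives the statistician extra data. Proposition \ref{P:vT} then yields \eqref{mean}, with $Q=Q_1+Q_2$. The projections $\Pi_j$ show, as before, that $|m^{(j)}|^2/N\ge Q_j-o(1)$ for both halves of $m$. Each of these two variables is thus close to $Q_j$ in mean. The Bayes risk is at least
\[
\theta^2N^{-2}\big(n_1n_2-\E\,|m^{(1)}|^2|m^{(2)}|^2\big)-o(1),
\]
which gives the lower bound on the error. The proof of contiguity is unchanged, with $E$ supported on the observed pairs.
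\end{proof}

\end{document}
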